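# Strong Consistency of Binary Identification without Martingale Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the estimation of a constant observed in noise through a *binary* sensor with an adjustable threshold. Csáji and Weyer showed that a *stochastic approximation* (SA) rule for the threshold is *strongly consistent*, even if the noise is dependent, nonstationary and of unknown distribution. Their proof rests on the Robbins-Siegmund theorem, and the classical alternatives rest on Kolmogorov's maximal inequality. We give a short proof of their full result, including random step-sizes, which uses *no martingale convergence theorem and no maximal inequality*. A telescoping sum shows that the steps taken from outside any neighbourhood of the true parameter have finite total length, and convergence follows from the triangle inequality. The same argument covers other quantiles and projected thresholds.

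## I. INTRODUCTION

A binary sensor reveals only on which side of a threshold a noisy signal lies. If the threshold can be moved, it is natural to shift it a little towards the signal after each measurement. This rule goes back to Robbins and Monro [10], and it is also used in online prediction [2]. Csáji and Weyer [5, Theorem 1] proved that it identifies a constant almost surely, provided that zero is, in a uniform sense, the only conditional median of the noise terms.

The standard proofs of such results [4], [6], [11], [14] first obtain the convergence of an auxiliary random process from a general limit theorem, and then identify the limit of the estimates. This remains the approach of recent expositions [13].

In this paper we show that for binary observations the general limit theorem can be left out. The reason is that *the threshold cannot move by more than the step-size*. Its distance from a neighbourhood of the true parameter is therefore at most the sum of the step-sizes used before it gets there. This sum is bounded by the tail of a nonnegative series, whose finiteness can be checked by taking an expectation.

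After reviewing the earlier arguments, we prove the theorem using only basic properties of conditional expectation and the monotone convergence theorem. We then apply the same proof to relaxed noise assumptions and to the projected algorithm of [5, Theorem 4].

## II. PRELIMINARIES

This section describes the algorithm and the earlier work. None of the results reviewed here is used in our proofs.

### A. Problem Setting

Let $\theta^*\in\mathbb R$ be unknown and let $(N_t)_{t\ge0}$ be a real-valued noise sequence. At time $t$ the user chooses a threshold $\theta_t$ and observes

$$Y_t\triangleq\mathbb I(\theta^*+N_t\le\theta_t),\tag{1}$$

where $\mathbb I$ is the indicator function. The threshold also serves as the estimate of $\theta^*$. It is updated with step-size $\alpha_t$ by

$$\theta_{t+1}\triangleq\theta_t+\alpha_t\,[1/2-Y_t].\tag{2}$$

### B. Standard Solutions

There are two standard ways to prove that $\theta_t\to\theta^*$ almost surely (a.s.).

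The first, followed in [5], applies the Robbins-Siegmund theorem [11] to $(\theta_t-\theta^*)^2$. That theorem is derived from Doob's supermartingale convergence theorem. It shows that the squared error has a limit, and a further argument shows that the limit is zero.

The second splits each update into a drift and a centred noise term. It proves that the noise series converges, by a conditional form of Kolmogorov's inequality, and then analyses the drift recursion perturbed by this series. This is the method of Blum [4], and of the simplified proofs of Dvoretzky's theorem [7] by Wolfowitz [14] and by Derman and Sacks [6]. The authors of [12] chose the last of these for formal verification, as the shortest known to them.

Our proof needs neither limit theorem, and it does not reprove them. It contains no upcrossing or maximal estimate and no perturbed recursion.

### C. Closest Earlier Ideas

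The ingredients of the proof are known. Summing the expected increments of the squared error is the calculation by which Robbins and Monro [10] obtained *mean-square* convergence. The truncation we use for random step-sizes is the usual localization, as in [11].

Our last step is a variant of a fact about nonnegative sequences, found in Alber, Iusem and Solodov [1]: if $\sum a_t=\infty$, $\sum a_tb_t<\infty$ and $|b_{t+1}-b_t|\le Ca_t$, then $b_t\to0$. Arguments of this kind were applied to stochastic algorithms by Bertsekas and Tsitsiklis [3], Mairal [8] and Orabona [9], in each case together with a martingale or quasi-martingale convergence theorem.

What we add is the observation that, for (2), these elementary ingredients suffice on their own. Moreover, if one counts only the steps taken from outside a fixed neighbourhood of $\theta^*$, the fact about sequences reduces to a single inequality, (11) below.

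## III. STOCHASTIC APPROXIMATION

Let $(\mathcal F_t)_{t\ge-1}$ be a filtration, where $\mathcal F_{t-1}$ represents the past just before measurement $t$. Thus $\theta_0$ is $\mathcal F_{-1}$-measurable, $\alpha_t$ is $\mathcal F_{t-1}$-measurable and $N_t$ is $\mathcal F_t$-measurable. By (2), $\theta_t$ is $\mathcal F_{t-1}$-measurable.

The step-sizes may therefore depend on the past and on extra randomization, which is counted as part of the past. This convention is implicit in [5], where $\theta_t$ and $\alpha_t$ are treated as known when the conditional mean of $Y_t$ is taken. Section III-C shows that it cannot be omitted.

We write

$$F_t(x)\triangleq\mathbb P(N_t\le x\mid\mathcal F_{t-1})\tag{3}$$

for a regular version of the conditional distribution function. In particular, $F_t$ is nondecreasing and $\mathbb E[Y_t\mid\mathcal F_{t-1}]=F_t(\theta_t-\theta^*)$. Adding independent randomization to the past does not change $F_t$.

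### A. Basic Assumptions

The assumptions are those of [5], and each is required to hold almost surely.

**Assumption 1:** $F_t(0)=1/2$ for all $t$.

**Assumption 2:** There is a deterministic function $\delta$, with $x\,\delta(x)>0$ for $x\ne0$, such that for all $t$

$$F_t(x)\ge1/2+\delta(x)\ \text{ if }x>0,\qquad F_t(x)\le1/2+\delta(x)\ \text{ if }x<0.$$

**Assumption 3:** $\sum_{t=0}^\infty\alpha_t=\infty$.

**Assumption 4:** $\sum_{t=0}^\infty\alpha_t^2<\infty$.

**Assumption 5:** $\alpha_t\ge0$ for all $t$.

No moment condition is placed on the noise, on $\theta_0$, or on the sum in Assumption 4.

### B. Unconstrained Algorithm

**Theorem 1 (Csáji and Weyer [5]):** *If Assumptions 1-5 hold, then for every real-valued, possibly random, $\theta_0$, the thresholds (2) satisfy $\theta_t\to\theta^*$ almost surely.*

*Proof.* Fix $\varepsilon>0$ and put

$$e_t\triangleq\theta_t-\theta^*,\qquad S_t\triangleq2Y_t-1,\qquad I_t\triangleq\mathbb I(|e_t|>\varepsilon).$$

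*Step 1: a single update.* Since $e_{t+1}=e_t-\alpha_tS_t/2$ and $|S_t/2|\le1$, we have

$$|e_{t+1}-e_t|\le\alpha_t,\tag{4}$$

$$\alpha_te_tS_t\le e_t^2-e_{t+1}^2+\alpha_t^2.\tag{5}$$

Moreover, with $c\triangleq2\varepsilon\min\{\delta(\varepsilon),-\delta(-\varepsilon)\}>0$,

$$e_t\,\mathbb E[S_t\mid\mathcal F_{t-1}]=2e_t\,[F_t(e_t)-1/2]\ge c\,I_t.\tag{6}$$

Indeed, as $F_t$ is nondecreasing, the middle term is nonnegative by Assumption 1, and it is at least $c$ when $|e_t|>\varepsilon$ by Assumption 2 at $x=\pm\varepsilon$.

*Step 2: the steps with $|e_t|>\varepsilon$ have finite total length.* Summing (5) gives, for every $n$,

$$\sum_{t=0}^n\alpha_te_tS_t\le B_n\triangleq e_0^2+\sum_{t=0}^n\alpha_t^2.\tag{7}$$

For an integer $K\ge1$ let $J_t\triangleq\mathbb I(B_t\le K)$. Since $B_t$ is nondecreasing, the indices $t\le n$ with $J_t=1$ form an initial segment. Applying (7) at the last of them yields

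$$\sum_{t=0}^nJ_t\alpha_te_tS_t\le K,\tag{8}$$

which is also true if the segment is empty. The factor $J_t\alpha_te_t$ is $\mathcal F_{t-1}$-measurable. It is also bounded, since $J_t=1$ implies $\alpha_t\le\sqrt K$ and, by (4), $|e_t|\le(t+1)\sqrt K$. We may thus take expectations in (8) and apply (6) to each term. Letting $n\to\infty$, monotone convergence gives

$$\mathbb E\Big[\sum_{t=0}^\infty J_t\alpha_tI_t\Big]\le K/c.\tag{9}$$

Hence, almost surely, the series in (9) is finite for every $K$. By Assumption 4, almost every sample path has some $K$ for which all $J_t$ equal $1$. Therefore

$$\sum_{t=0}^\infty\alpha_tI_t<\infty\qquad\text{a.s.}\tag{10}$$

*Step 3: the triangle inequality.* By (10) and Assumption 3, almost surely $I_s=0$ for infinitely many $s$. Given $t$, let $s\ge t$ be the first such index. Then $|e_s|\le\varepsilon$ and $I_k=1$ for $t\le k<s$, so (4) gives

$$|e_t|\le|e_s|+\sum_{k=t}^{s-1}\alpha_k\le\varepsilon+\sum_{k=t}^\infty\alpha_kI_k.\tag{11}$$

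The last sum tends to zero by (10), so $\limsup_t|e_t|\le\varepsilon$ almost surely. Taking $\varepsilon=1,1/2,1/3,\dots$ completes the proof. $\square$

If $\theta_0$ and the step-sizes are deterministic, the indicators $J_t$ are unnecessary. Step 2 then consists of taking expectations in (7).

### C. Relaxed Assumptions and Generalizations

Steps 2 and 3 use the algorithm and the noise only through (4)-(6), the measurability of $e_t$ and $\alpha_t$, and the boundedness of $S_t$. To treat a variant, it is therefore enough to repeat Step 1.

For example, let $q_t\in[0,1]$ be known and $\mathcal F_{t-1}$-measurable, and consider the quantile rule of [5, Section III-C],

$$\theta_{t+1}=\theta_t+\alpha_t\,[q_t-Y_t].\tag{12}$$

**Theorem 2:** *If Assumption 2 holds with $q_t$ in place of $1/2$, and Assumptions 3-5 hold, then the thresholds (12) converge to $\theta^*$ almost surely.*

*Proof.* Put $S_t\triangleq2(Y_t-q_t)$. Again $e_{t+1}=e_t-\alpha_tS_t/2$ and $|S_t/2|\le1$, so (4) and (5) hold. The middle term of (6) becomes $2e_t[F_t(e_t)-q_t]$. It vanishes if $e_t=0$. Otherwise it is positive, by Assumption 2 at a rational point strictly between $0$ and $e_t$. As before, it is at least $c$ if $|e_t|>\varepsilon$. Steps 2 and 3 now apply unchanged. $\square$

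Taking $q_t=1/2$ shows that Assumption 1 can be dropped from Theorem 1.

In contrast, $\alpha_t$ must not anticipate $Y_t$. Let the $N_t$ be independent and uniform on $[-1,1]$, and take $\alpha_t=(1+Y_t)/(t+1)$. Assumptions 1-5 hold for the filtration generated by the noise, but (2) becomes

$$\theta_{t+1}=\theta_t+\frac{3}{2(t+1)}\,[1/3-Y_t].$$

Theorem 2, applied to the parameter $\theta^*-1/3$ and the noise $N_t+1/3$, shows that these thresholds converge to $\theta^*-1/3$.

### D. Constrained Algorithm

Suppose now that the thresholds must lie in a closed interval $\Theta$. With $\Pi_\Theta(x)$ denoting the point of $\Theta$ nearest to $x$, the update is

$$\theta_{t+1}=\Pi_\Theta\big(\theta_t+\alpha_t\,[1/2-Y_t]\big).\tag{13}$$

In [5, Theorem 4] this case is reduced to the unconstrained one by inserting artificial correction steps, for $\theta^*$ in the interior of $\Theta$. Our argument applies directly and also allows $\theta^*$ to be an endpoint.

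**Theorem 3:** *If Assumptions 1-5 hold and $\theta_0,\theta^*\in\Theta$, then the thresholds (13) converge to $\theta^*$ almost surely.*

*Proof.* The map $\Pi_\Theta$ does not increase distances, and it fixes both $\theta_t$ and $\theta^*$. With $S_t=2Y_t-1$, it follows that

$$|e_{t+1}-e_t|\le\alpha_t/2\qquad\text{and}\qquad|e_{t+1}|\le|e_t-\alpha_tS_t/2|.$$

These give (4) and (5). Inequality (6) does not involve the update, so Steps 2 and 3 apply unchanged. $\square$

## IV. CONCLUDING REMARKS

The strong consistency theorem of [5] has been derived, under its original assumptions, from a telescoping sum, one expectation and the triangle inequality. The existence of the limit and its value are obtained together, in (11). The quantile and projected versions need only a new check of the one-step inequalities.

The simplification comes from quantization, which provides the bound (4) on every sample path. The general theorems of Blum, Dvoretzky, and Robbins and Siegmund also allow unbounded observations, and the present argument does not replace them in that setting.
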